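# The method of partial inverses for almost every subspace. A sharp rate of convergence.

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed proper convex function $f$ on $\mathbb R^d$ and a subspace $A$, the method of partial inverses seeks $x\in A$ and $y\in A^\perp$ with $y\in\partial f(x)$. It converges linearly if the inverse of the partial inverse $(\partial f)_A$ is Lipschitz continuous at zero. We ask whether this condition holds for almost every $A$ when $f$ is kept fixed. It need not, and we determine how badly it can fail.

For every $f$, and almost every $A$ admitting a solution with $x\ne0$ and $y\neq0$, the solution is unique and satisfies an error bound with modulus $r\sqrt{\log(1/r)\log\log\log(1/r)}$. For such $A$, the error after $k$ iterations is eventually at most $\exp(-\gamma\sqrt{k/\log\log k})$, with $\gamma>0$ depending on the instance. This holds for the exact method and for its inexact version sPIM($\varepsilon$), with stepsizes bounded away from zero and tolerances at most $\bar\sigma<1/\sqrt5$.

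Both estimates are optimal up to constants. We construct one convex function that attains them for almost every subspace, the second along a subsequence of the exact method started at the origin. We also give conditions that restore a linear rate.

**Keywords.** partial inverse, proximal point algorithm, generic subspace, error bound, law of the iterated logarithm.

**AMS Subject Classification:** 65K05, 90C25, 90C31, 47H05.

## 1 Introduction

Let $f$ be a closed proper convex function on $\mathbb R^d$, and put $T:=\partial f$. Minimizing $f$ over a subspace $A$ leads to the problem

$$\text{find }(x,y)\in A\times A^\perp\text{ such that }y\in T(x).\tag{1}$$

We denote orthogonal projections by subscripts. For a scaling parameter $\eta>0$, Spingarn's partial inverse $F:=(\eta T)_A$ [18] is the maximal monotone operator whose graph consists of the pairs

$$(z,w)=(x'_A+\eta y'_{A^\perp},\ \eta y'_A+x'_{A^\perp}),\qquad y'\in T(x').\tag{2}$$

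Its zeros are the points $z^*=x+\eta y$, where $(x,y)$ solves (1).

Burachik, Sagastizábal and Scheimberg [5] proposed an inexact method for (1), called sPIM($\varepsilon$). It uses the enlargement of [4], in which $w\in F^\varepsilon(z)$ means that $\langle w-w',z-z'\rangle\ge-\varepsilon$ whenever $w'\in F(z')$, and an error test from [17]. In the variable $z^k=x^k+\eta y^k$, the method reads

$$\begin{cases}\tilde w^k\in F^{\varepsilon_k}(\tilde z^k),\qquad z^{k+1}=z^k-c_k\tilde w^k,\\ \|c_k\tilde w^k+\tilde z^k-z^k\|^2+2c_k\varepsilon_k\le\sigma_k^2\big(\|c_k\tilde w^k\|^2+\|\tilde z^k-z^k\|^2\big).\end{cases}\tag{3}$$

Spingarn's exact method is the case $c_k\equiv1$, $\sigma_k\equiv0$. As in Rockafellar's theory [15], the linear rate in [5, Theorem 4.4] assumes that $F^{-1}$ is *Lipschitz continuous at zero*: there is a unique zero $z^*$, and $\|z-z^*\|\le C\|w\|$ for all small $w\in F(z)$. For general problems one has residual bounds of order $k^{-1/2}$ [11], and the iterates may converge sublinearly even in the plane [3].

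It is natural to hope that the Lipschitz condition is typical. This is true if $f$ is tilted and $A$ is translated by generic vectors, because monotone operators are differentiable almost everywhere (Mignot [13]); see also [9] and, for semialgebraic problems, [8]. But the datum that distinguishes (1) is the subspace. Our question is:

*If $f$ is fixed and only $A$ is chosen at random, does the method converge linearly?*

Mignot's theorem does not answer it. Every solution satisfies $\langle x,y\rangle=0$, so as $A$ varies the solutions may sweep only a null subset of the graph of $T$.

Throughout, we fix $1\le n\le d-1$. "Almost every $A$" refers to the rotation invariant measure on the $n$-dimensional subspaces. A solution of (1) is *nontrivial* if $x\ne0$ and $y\ne0$, so that the origin is not the computed point and the constraint has a nonzero multiplier. For small $r>0$, let

$$\Lambda(r):=\sqrt{\log(1/r)\,\log\log\log(1/r)}.$$

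We show that, for almost every $A$ with a nontrivial solution, $F^{-1}$ is Lipschitz continuous at zero except for a rotation in the plane spanned by $x$ and $y$. At scale $r$, this rotation has a coefficient $\mu(r)=O(\Lambda(r))$. The resulting rate for (3) is $\exp(-\gamma\sqrt{k/\log\log k})$. For a suitable $f$, the numbers $\mu(2^{-l})$ behave like a random walk. The rate is then optimal, and linear convergence fails for almost every subspace.

Section 2 studies how the solutions of (1) move with $A$. Section 3 gives the normal form of $F^{-1}$. In Section 4 we derive the rate of convergence and prove that it is sharp. Section 5 gives conditions for a linear rate, applications, and a comparison with earlier work.

The letters $C,\gamma$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the problem and on the run of the method, but not on the scale $r$, the iteration $k$, or the graph point considered.

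## 2 Partial inverse along a moving subspace

Let $m:=d-n$. Almost every $A$ is the graph $A_B:=\{(u,Bu):u\in\mathbb R^n\}$ of an $m\times n$ matrix $B$. Null sets of subspaces correspond to Lebesgue null sets of matrices. Define $M_B$ by

$$(\alpha,\beta)\in M_B(u,p)\iff(\alpha-B^\top p,\ p)\in\partial f(u,\ Bu+\beta).\tag{4}$$

This is the partial inverse, with respect to $\mathbb R^n\times\{0\}$, of the subdifferential of $(u,\beta)\mapsto f(u,Bu+\beta)$. Hence it is maximal monotone.

The points $(u,p)$ of $Z(B):=M_B^{-1}(0)$ correspond to the solutions $x=(u,Bu)$, $y=(-B^\top p,p)$ of (1). The map $Z$ has closed graph. By convex duality, $Z(B)$ is the product of a convex set of vectors $u$ and a convex set of vectors $p$. From (4),

$$(u',p')\in Z(B+E)\iff(-E^\top p',\,Eu')\in M_B(u',p').\tag{5}$$

Given $(u,p)\in Z(B)$, we associate with each graph point $(\alpha',\beta')\in M_B(u',p')$ the number

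$$q':=\langle\alpha',u'-u\rangle+\langle\beta',p'-p\rangle\ge0.$$

Elements of $Z(B+E)$ are regarded as graph points of $M_B$ through (5).

**Lemma 2.1** *Let $(u,p)\in Z(B)$. Any two graph points of $M_B$ satisfy*

$$\langle\alpha',u''-u\rangle+\langle\beta'',p'-p\rangle\le q'+q''.$$

*Proof.* Let $(x,y)$, $(x',y')$, $(x'',y'')$ be the corresponding points in the graph of $\partial f$. Cyclic monotonicity gives

$$\langle y,x'-x\rangle+\langle y',x''-x'\rangle+\langle y'',x-x''\rangle\le0.$$

Equivalently, $\langle y'-y,x''-x\rangle\le\langle y'-y,x'-x\rangle+\langle y''-y,x''-x\rangle$. Substituting (4), the terms containing $B$ cancel and we obtain the claim. □

We use Mignot's theorem [13] in the following form. If $G$ is maximal monotone on a Euclidean space, then for almost every $a_1$ in its domain, $G(a_1)$ is a singleton and every element of $G(a_1+a)$ lies within $O(\|a\|)$ of it as $a\to0$. It applies to rank one perturbations of $B$ after a normalization.

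**Lemma 2.2** *For almost every $B$, if $Z(B)$ contains a point $(u,p)$ with $u\ne0$ and $p\ne0$, then the following hold.*

*(i) $Z(B)=\{(u,p)\}$, and $M_B^{-1}$ has nonempty values near zero. The set $Z(B+E)$ is nonempty for small $E$, and it shrinks to $(u,p)$ as $E\to0$.*

*(ii) Fix $b\in\mathbb Q^m$ with $\langle b,p\rangle>0$. As $a\to0$, the points $(u',p')\in Z(B+ba^\top)$ satisfy $\operatorname{dist}(u',\mathbb Ru)=O(\|a\|)$ and $q'=O(\|a\|^2)$.*

*(iii) Fix $a\in\mathbb Q^n$ with $\langle a,u\rangle>0$. As $b\to0$, the points $(u',p')\in Z(B+ba^\top)$ satisfy $\operatorname{dist}(p',\mathbb Rp)=O(\|b\|)$ and $q'=O(\|b\|^2)$.*

*Proof.* For any $B$, any $(u,p)\in Z(B)$ and any $(u',p')\in Z(B+ba^\top)$, relation (5) gives

$$0\le q'=\langle a,u\rangle\langle b,p'\rangle-\langle a,u'\rangle\langle b,p\rangle.\tag{6}$$

Fix $b\ne0$ and a matrix $B_0$. Dividing (6) by $\langle b,p\rangle\langle b,p'\rangle$ shows that the set

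$$\big\{\big(a_1,\,-u/\langle b,p\rangle\big):\ (u,p)\in Z(B_0+ba_1^\top),\ \langle b,p\rangle>0\big\}$$

is monotone. Apply Mignot's theorem to a maximal monotone extension of it. For almost every $B$ in the affine space $\{B_0+ba_1^\top\}$, there is then an integer $N$ such that

$$\Big\|\frac{u'}{\langle b,p'\rangle}-\frac u{\langle b,p\rangle}\Big\|\le N\|a\|\tag{7}$$

whenever $\|a\|\le1/N$, $(u,p)\in Z(B)$, $(u',p')\in Z(B+ba^\top)$, and both denominators are positive.

The set of $B$ for which no such $N$ exists is Borel, being a countable intersection of projections of $\sigma$-compact sets. By Fubini's theorem it is null. We discard these sets for all rational $b$. We do the same for the symmetric estimate on $p/\langle a,u\rangle$, with $a$ rational and $b$ varying.

Let $B$ be a remaining matrix, with $(u,p)$ as in the statement. If $(u',p')\in Z(B)$, then $(u',p)\in Z(B)$, and (7) with $a=0$ gives $u'=u$. Symmetrically, $p'=p$.

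In finite dimension, a maximal monotone operator has a nonempty bounded value only at interior points of its domain, and it is upper semicontinuous there [16, Chapter 12]. Thus $M_B^{-1}$ has nonempty compact convex values near zero, and they shrink to $(u,p)$.

Consider the map $(u',p')\mapsto M_B^{-1}(-E^\top p',Eu')$ on the closed unit ball centred at $(u,p)$. As $E\to0$, its values lie in a concentric ball of radius $o(1)$. By Kakutani's theorem and (5), $Z(B+E)$ meets the unit ball, and it does so only inside the smaller ball. Being convex, it is contained in the smaller ball. This proves (i).

By (i), $\langle b,p'\rangle\to\langle b,p\rangle>0$ in the situation of (ii). Hence (ii) follows from (6) and (7). Item (iii) is symmetric. □

## 3 A normal form for the inverse of the partial inverse

The iterated logarithm enters through the next lemma. Reducing the growth of difference quotients to dyadic martingales is a classical device for Bloch and Zygmund functions; see [12], [2].

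**Lemma 3.1** *Let $(D_l)_{l\geq0}$ be a dyadic martingale on $[0,1)$. Then $D_l=O(\sqrt{l\log\log l})$ at almost every point where $\sup_l|D_{l+1}-D_l|<\infty$.*

*Proof.* The modulus $|D_{l+1}-D_l|$ is constant on dyadic intervals of length $2^{-l}$. Replacing by zero all increments of modulus greater than $N$ therefore gives another martingale $\tilde D$. By the maximal form of Azuma's inequality, the event

$$\max_{l\le2^s}|\tilde D_l-\tilde D_0|\ge2N\sqrt{2^s\log s}$$

has probability at most $2s^{-2}$. Apply the Borel–Cantelli lemma and let $N$ range over the positive integers. □

**Theorem 3.2** *Let $f$ be closed, proper and convex. For almost every $A$, if (1) has a nontrivial solution $(x,y)$, then it has no other solution, and there is a real function $\mu$, defined for small $r>0$, with the following properties.*

*(i) $\mu(r)-\mu(r')=O(1)$ for $r/2\le r'\le r$.*

*(ii) Let $\eta>0$, $F=(\eta T)_A$, $z^*=x+\eta y$, and $Kw:=\langle y,w\rangle x-\langle x,w\rangle y$. Then $F^{-1}$ has nonempty values near zero, and for small $r$,*

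$$z=z^*+\mu(r)Kw+O(r)\qquad\text{whenever }w\in F(z),\ \|w\|\le r.\tag{8}$$

*(iii) $\mu(r)=O(\Lambda(r))$. In particular, $\|z-z^*\|\le C\|w\|\Lambda(\|w\|)$ for all small nonzero $w\in F(z)$.*

*Proof.* Let $A=A_B$, with $B$ and $(u,p)$ as in Lemma 2.2. Uniqueness is part of that lemma.

*Step 1: one matrix at each scale.* Fix rational vectors $a_0,b_0$ with $\langle a_0,u\rangle>0$ and $\langle b_0,p\rangle>0$. For small $a\in\mathbb R^n$ and $b\in\mathbb R^m$, choose $(u_a,p_a)\in Z(B+b_0a^\top)$ and $(u^b,p^b)\in Z(B+ba_0^\top)$. Set

$$\Pi(a):=\frac{p_a-p}{\langle b_0,p_a\rangle},\qquad U(b):=\frac{u^b-u}{\langle a_0,u^b\rangle}.$$

The denominators stay bounded away from zero. By (5), the first point has $\alpha$-component $-\langle b_0,p_a\rangle a$, and the second has $\beta$-component $\langle a_0,u^b\rangle b$.

Apply Lemma 2.1 to each of these points together with an arbitrary graph point $(\alpha',\beta')\in M_B(u',p')$. Using the bounds on $q$ in Lemma 2.2, we get

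$$\langle\beta',\Pi(a)\rangle-\langle a,u'-u\rangle\le C(\|a\|^2+q'),\tag{9}$$

$$\langle\alpha',U(b)\rangle+\langle b,p'-p\rangle\le C(\|b\|^2+q').\tag{10}$$

Taking $(u',p')=(u^b,p^b)$ in (9) gives

$$\Phi(a,b):=\langle b,\Pi(a)\rangle-\langle a,U(b)\rangle\le C(\|a\|^2+\|b\|^2).$$

The four numbers $\Phi(\pm a,\pm b)$ add up to zero, so this upper bound also yields a lower bound. Thus $\Phi(a,b)=O(r^2)$ for $\|a\|,\|b\|\le r$.

Let $Q_r$ be the $m\times n$ matrix with rows $U(re_i)^\top/r$, where the $e_i$ are the coordinate vectors. Choosing first $b=re_i$, and then an arbitrary $b$, we obtain

$$\Pi(a)=Q_ra+O(r),\qquad U(b)=Q_r^\top b+O(r)\qquad(\|a\|,\|b\|\le r).\tag{11}$$

Comparing the first relation at two scales, on the sphere $\|a\|=r/2$, gives

$$Q_r-Q_{r'}=O(1)\qquad(r/2\le r'\le r).\tag{12}$$

*Step 2: arbitrary graph points.* Let $\omega=(\alpha',\beta')\in M_B(u',p')$ with $\|\omega\|\le r$, and put

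$$g:=(u'-u-Q_r^\top\beta',\ \ p'-p+Q_r\alpha').$$

Then $q'=\langle\omega,g\rangle$. Insert (11) in (9) and (10), and maximize over $\|a\|,\|b\|\le r$. For some $C_1\ge1$,

$$r\|g\|\le C_1(r^2+\|\omega\|\,\|g\|).$$

Hence $\|g\|\le2C_1r$ if $\|\omega\|\le r/(2C_1)$. By (12), multiplying $r$ by a fixed constant changes $Q_r$ by $O(1)$. Consequently

$$u'-u=Q_r^\top\beta'+O(r),\qquad p'-p=-Q_r\alpha'+O(r)\qquad\text{whenever }\|\omega\|=O(r).\tag{13}$$

*Step 3: the matrix has rank one, up to a bounded term.* Let $b$ be rational with $\langle b,p\rangle>0$, and take $(u',p')\in Z(B+rbu^\top)$. Here $\|\omega\|=O(r)$ and $\beta'=r\langle u,u'\rangle b$. By Lemma 2.2(ii), $u'$ is within $O(r)$ of $\mathbb Ru$. So (13) shows that $Q_r^\top b$ is within $O(1)$ of $\mathbb Ru$.

Let $P_u$ and $P_p$ be the projections onto $\mathbb Ru$ and $\mathbb Rp$. Letting $b$ run through a basis, we get $Q_r(I-P_u)=O(1)$. The same argument with $Z(B+rpa^\top)$ and Lemma 2.2(iii) gives $(I-P_p)Q_r=O(1)$. Therefore

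$$Q_r=\mu(r)\,pu^\top+O(1),\qquad\mu(r):=\frac{\langle p,Q_ru\rangle}{\|p\|^2\|u\|^2}.$$

Item (i) follows from (12), and (13) becomes

$$u'-u=\mu(r)\langle p,\beta'\rangle u+O(r),\qquad p'-p=-\mu(r)\langle u,\alpha'\rangle p+O(r).\tag{14}$$

*Step 4: return to $F$.* By (4), the points of the graph of $T$ are

$$x'=(u',Bu')+(0,\beta'),\qquad y'=(-B^\top p',p')+(\alpha',0).$$

In (2) we then have $w=\eta(\alpha',0)_A+(0,\beta')_{A^\perp}$, which is a linear bijection of $\omega$. In particular, $F^{-1}$ has nonempty values near zero. Moreover,

$$\langle y,w\rangle=\langle p,\beta'\rangle,\qquad\langle x,w\rangle=\eta\langle u,\alpha'\rangle,\qquad z=(u',Bu')+\eta(-B^\top p',p')+O(\|w\|).$$

Substituting (14) proves (ii).

*Step 5: growth of $\mu$.* For each matrix $B'$, let $\bar u(B')$ be the $u$-component of the least norm element of $Z(B')$, or zero if $Z(B')$ is empty. This function is Borel, since $Z$ has closed graph and convex values.

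Fix $(i,j)$ and let $E:=e_ie_j^\top$. Let $B'_l$ be obtained from $B'$ by rounding its $(i,j)$ entry down to a multiple of $2^{-l}$, and define

$$D_l(B'):=2^l\big[\bar u_j(B'_l+2^{-l}E)-\bar u_j(B'_l)\big].\tag{15}$$

When the other entries are fixed, $(D_l)$ is a dyadic martingale in the $(i,j)$ entry, on each interval between consecutive integers. By Lemma 3.1 and Fubini's theorem, we may discard another null set and assume that, for every $(i,j)$, the sequence $D_l(B)$ is $O(\sqrt{l\log\log l})$ if its increments are bounded.

Choose $(i,j)$ with $p_iu_j\ne0$. Item (i) already gives $\mu(r)=O(\log(1/r))$. For $|h|\le r$ and $(u',p')\in Z(B+hE)$, we have $\|\omega\|=O(r)$ and $\beta'=hu'_je_i$. Thus (14) gives first $u'-u=O(r\log(1/r))$, and then

$$u'_j-u_j=\mu(r)\,h\,p_iu_j^2+O(r).$$

Using this with $r=2^{-l}$ at the two matrices in (15), we find

$$D_l(B)=p_iu_j^2\,\mu(2^{-l})+O(1).\tag{16}$$

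By (i), the increments of $D_l(B)$ are bounded. Hence $\mu(2^{-l})=O(\sqrt{l\log\log l})$, and (iii) follows. □

**Remark 3.3** Taking $w=rx$ in (8) shows that $F^{-1}$ is Lipschitz continuous at zero if and only if $\mu$ is bounded. Also, $K$ is skew, so (8) gives

$$\langle w,z-z^*\rangle=O(\|w\|^2)\qquad\text{for small }w\in F(z),\tag{17}$$

however large $\mu$ may be. By (i), formula (8) remains valid when $\|w\|=O(r)$.

## 4 Rate of convergence

We write $\delta_k:=\|z^k-z^*\|$.

### 4.1 The upper bound

The convergence theorem in [5] is stated for tolerances up to any $\bar\sigma<1$. Lima and Alves [11, Remark 2.13] showed that (3) may diverge when the tolerance exceeds $1/\sqrt5$, so we stay below that value. The first part of the proof uses standard estimates for hybrid proximal methods, as in [17].

**Theorem 4.1** *Let $f$ be closed, proper and convex. For almost every $A$ such that (1) has a nontrivial solution, every sequence satisfying (3) with $\eta>0$, $c_k\ge\bar c>0$ and $\sigma_k\le\bar\sigma<1/\sqrt5$ obeys*

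$$\delta_k\le\exp\big(-\gamma\sqrt{k/\log\log k}\,\big)\qquad\text{for some }\gamma>0\text{ and all large }k.$$

*If the function $\mu$ of Theorem 3.2 is bounded, the convergence is linear.*

*Proof.* Put $s:=c_k\tilde w^k$ and $t:=z^k-\tilde z^k$. The test in (3) is equivalent to

$$2(\langle s,t\rangle-c_k\varepsilon_k)\ge(1-\sigma_k^2)(\|s\|^2+\|t\|^2).\tag{18}$$

Since $1-\sigma_k^2\ge4/5$, it implies $\|s\|\le2\|t\|$. The enlargement inequality at $(z^*,0)$ is $\langle s,\tilde z^k-z^*\rangle\ge-c_k\varepsilon_k$. Therefore

$$\delta_k^2-\delta_{k+1}^2\ge2(\langle s,t\rangle-c_k\varepsilon_k)-\|s\|^2\ge(1-5\bar\sigma^2)\|t\|^2.$$

Let $\hat z:=(I+c_kF)^{-1}z^k$, $\hat s:=z^k-\hat z\in c_kF(\hat z)$, and $r_k:=\|\hat s\|$. The enlargement inequality at this graph point is $\langle s-\hat s,\hat s-t\rangle\ge-c_k\varepsilon_k$. With (18), it gives $\|\hat s\|^2\le\langle\hat s,s+t\rangle$. Hence $r_k\le3\|t\|$, and

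$$\delta_k^2-\delta_{k+1}^2\ge\tfrac19(1-5\bar\sigma^2)\,r_k^2.\tag{19}$$

In particular, $r_k\to0$. If some $r_k$ vanishes, the sequence equals $z^*$ from then on. Otherwise, Theorem 3.2(iii) gives, for large $k$,

$$\delta_k\le r_k+\|\hat z-z^*\|\le Cr_k\Lambda(r_k).$$

It follows that $\delta_k\to0$ and $r_k\ge\gamma\delta_k/\Lambda(\delta_k)$. By (19),

$$\delta_{k+1}^2\le\big(1-\gamma\Lambda(\delta_k)^{-2}\big)\delta_k^2.$$

With $L_k:=\log(1/\delta_k)$, this gives $L_{k+1}\ge L_k+\gamma/(L_k\log\log L_k)$. So $L_k^2\log\log L_k$ eventually increases by at least a fixed positive amount at each iteration, which proves the estimate. When $\mu$ is bounded, the same argument applies with $\Lambda$ replaced by $1$. □

### 4.2 A function that attains the bound

**Theorem 4.2** *For each $d\ge2$ there is a Lipschitz convex function $f:\mathbb R^d\to\mathbb R$ such that, for every $1\le n\le d-1$ and almost every $n$-dimensional $A$, problem (1) has a unique solution $(x,y)$, this solution is nontrivial, and the following hold.*

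*(i) $\limsup_{r\downarrow0}|\mu(r)|/\Lambda(r)>0$. In particular, $(\eta T)_A^{-1}$ is not Lipschitz continuous at zero for any $\eta>0$.*

*(ii) For every $\eta>0$, the exact method started at any $z^0\in\operatorname{span}\{x,y\}$ with $z^0\ne z^*$ satisfies*

$$\delta_k\ge\exp\big(-C\sqrt{k\log\log k}\,\big)\quad\text{for all large }k,$$

$$\delta_k\ge\exp\big(-C\sqrt{k/\log\log k}\,\big)\quad\text{for infinitely many }k.$$

Item (ii) always covers $z^0=0$. When $d=2$, it covers every starting point other than the solution.

*Proof. Step 1: construction.* Define

$$W(t):=\sum_{j\ge1}2^{-j}\sin(2\pi2^jt),\qquad S_l(t):=\sum_{j=1}^l\cos(2\pi2^jt).$$

Use Taylor's formula for the terms $j\le l$ and the trivial bound for the others. Uniformly in $t$ and $l\ge0$,

$$W(t+h)-W(t)=2\pi hS_l(t)+O(2^{-l})\qquad(|h|\le2^{-l}).\tag{20}$$

For $0<|h|\le1$, choose $l$ with $2^{-l-1}<|h|\le2^{-l}$. Since $|S_l|\le l$, we obtain

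$$W(t+h)-W(t)=O(|h|^{1/2}),\qquad\int_t^{t+h}W-\frac h2\big(W(t)+W(t+h)\big)=O(h^2).\tag{21}$$

Let $\rho(t):=\sqrt{1+\theta W(t)}$, with $0<\theta\le1/2$ to be chosen. Fix a unit vector $v$ and consider the sphere $\Sigma:=\{\xi:\langle\xi,\xi-v\rangle=0\}$. For $\xi\in\Sigma$, put

$$\tau_\xi:=\langle\xi,v\rangle=\|\xi\|^2\in[0,1],\qquad x_\xi:=\rho(\tau_\xi)\,\xi,\qquad y_\xi:=\rho(\tau_\xi)(\xi-v).$$

Our function is

$$f(x):=\max_{\xi\in\Sigma}\Big\{\langle y_\xi,x\rangle-\frac12\int_0^{\tau_\xi}\rho(t)^2\,dt\Big\}.$$

We claim that $y_{\xi'}\in\partial f(x_{\xi'})$ for every $\xi'\in\Sigma$. It suffices to show that the maximum defining $f(x_{\xi'})$ is attained at $\xi'$. Take $\xi\in\Sigma$, write $\tau,\tau'$ and $\rho,\rho'$ for the values attached to $\xi,\xi'$, and let $h:=\tau'-\tau$. Then

$$\langle\xi-v,\xi'\rangle=-\tfrac12h-\tfrac12\|\xi-\xi'\|^2\le-\tfrac12(h+h^2).\tag{22}$$

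As $\langle y_{\xi'},x_{\xi'}\rangle=0$, it is enough to have $\int_\tau^{\tau'}\rho(t)^2dt-h\rho\rho'\le\rho\rho'h^2$. The left side equals

$$\theta\Big[\int_\tau^{\tau'}W-\frac h2\big(W(\tau)+W(\tau')\big)\Big]+\frac h2(\rho-\rho')^2.$$

By (21), this is at most $C\theta h^2$ with an absolute constant $C$. Since $\rho\rho'\ge1/2$, the claim holds for small $\theta$, which we now fix.

*Step 2: computation of $\mu$.* For any subspace $A$, the point $\xi:=v_A$ lies on $\Sigma$, and $(x,y):=(x_\xi,y_\xi)$ solves (1). For random $A$, the number $\tau=\|v_A\|^2$ has a density on $(0,1)$. Thus, for almost every $A$, the solution is nontrivial and Theorem 3.2 applies.

Write $\xi=\tau v+\sqrt{\tau(1-\tau)}\,\nu$, with $\nu$ a unit vector orthogonal to $v$. Let $h=2^{-l}$ be small, and let $\xi'$ be given by the same formula with $\tau'=\tau+h$. Then $\|\xi'-\xi\|=O(h)$. For $\eta=1$, the point (2) associated with $(x_{\xi'},y_{\xi'})$ is

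$$w=\rho'(\xi'-\xi),\qquad z=\rho'(\xi'+\xi-v)=\frac{\rho'}\rho(x+y)+O(h).$$

By the equality in (22), $\langle y,w\rangle=-\frac12\rho\rho'h+O(h^2)$. Take the inner product of (8) with $x$, and use $\mu(h)=O(l)$ and $\rho'-\rho=O(lh)$. This gives

$$\rho'-\rho=-\tfrac12\rho^3\mu(h)h+O(h).$$

On the other hand, (20) gives $\rho'-\rho=\pi\theta\rho^{-1}hS_l(\tau)+O(h)$. Hence

$$\mu(2^{-l})=-2\pi\theta\rho^{-4}S_l(\tau)+O(1).\tag{23}$$

*Step 3: size of $S_l$.* We use the invariance principle of Philipp and Stout [14, Theorem 3.1]. Regard $(S_l)$ as a random sequence on $[0,1]$ with Lebesgue measure. It can be realized, with the same law, on a space carrying a standard Brownian motion $X$ such that $S_l=X(l/2)+O(l^{1/2-\lambda})$ almost surely, for some $\lambda\in(0,1/2)$.

Almost surely, $X$ satisfies the law of the iterated logarithm, and also

$$\limsup_{t\to\infty}\frac{\int_0^tX^2}{t^2\log\log t}=\frac8{\pi^2},\qquad\liminf_{t\to\infty}\frac{\log\log t}{t^2}\int_0^tX^2=\frac18.$$

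The first limit is due to Strassen [19], and the second to Donsker and Varadhan [7].

The oscillation of $X$ on $[(l-1)/2,l/2]$ is almost surely $O(\sqrt{\log l})$. The triangle inequality therefore gives

$$\Big(\sum_{l\le L}S_l^2\Big)^{1/2}=\Big(2\int_0^{L/2}X^2\Big)^{1/2}+O(L^{1-\lambda}).$$

By (23), the law of the iterated logarithm proves (i) for almost every $A$. Also, for a fixed large $l_0$ and almost every $A$,

$$\sum_{l_0\le l<L}\mu(2^{-l})^2\ge\begin{cases}\gamma L^2/\log\log L&\text{for all large }L,\\ \gamma L^2\log\log L&\text{for infinitely many }L.\end{cases}\tag{24}$$

*Step 4: the cost of crossing one scale.* Let $V:=\operatorname{span}\{x,y\}$. This plane contains $v$ and is invariant under the projection onto $A$. The orthogonal reflection through $V$ therefore leaves $f$ invariant and commutes with that projection. It commutes with the resolvent of $F$, so all iterates lie in $V$. On $V$, the map $K$ is $\kappa:=\|x\|\|y\|$ times a rotation through a right angle.

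Let $r$ be small, suppose that $\delta_{k+1}\le r$, and put $w:=z^k-z^{k+1}\in F(z^{k+1})\cap V$. Choose $w'\in V$ with

$$\|w'\|=r,\qquad\mu(r)\langle Kw',w\rangle=\kappa|\mu(r)|\,r\|w\|,$$

and choose $z'\in F^{-1}(w')$. By (8), $z^{k+1}-z'=-\mu(r)Kw'+O(r)$. Monotonicity gives

$$0\le\langle z^{k+1}-z',w-w'\rangle\le-\kappa|\mu(r)|\,r\|w\|+Cr(\|w\|+r).$$

If $|\mu(r)|$ exceeds a sufficiently large constant $C_0$, it follows that $\|w\|\le Cr/|\mu(r)|\le r$. Then (17) yields

$$\delta_k^2-\delta_{k+1}^2=2\langle w,z^{k+1}-z^*\rangle+\|w\|^2\le\frac{Cr^2}{\mu(r)^2}.\tag{25}$$

The sequence $(\delta_k)$ decreases to zero. Let $N_l:=\min\{k:\delta_k\le2^{-l}\}$, and take $r=2^{-l}<\delta_0$ small. For $k=N_l-1,\dots,N_{l+1}-1$ we have $\delta_{k+1}\le r$, and the left sides of (25) add up to more than $\frac34r^2$. Therefore

$$N_{l+1}-N_l+1\ge\gamma\,\mu(2^{-l})^2.$$

After decreasing $\gamma$, this also holds when $|\mu(2^{-l})|\le C_0$.

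Sum over $l$ and use (24). We get $N_L\ge\gamma L^2/\log\log L$ for all large $L$, and $N_L\ge\gamma L^2\log\log L$ for infinitely many $L$. Since $\delta_k>2^{-L}$ whenever $k<N_L$, both estimates in (ii) follow. □

## 5 Recovering a linear rate

The normal form leaves a single obstruction to linear convergence, and several common structures exclude it.

### 5.1 Sufficient conditions

**Proposition 5.1** *Let $f$ be closed, proper and convex. For almost every $A$, if (1) has a nontrivial solution $(x,y)$ and one of the following conditions holds, then $(\eta T)_A^{-1}$ is Lipschitz continuous at zero for every $\eta>0$.*

*(a) $f$ is semialgebraic.*

*(b) $f$ has a Lipschitz gradient near $x$, or $f^*$ has a Lipschitz gradient near $y$.*

*(c) $f(x_1,x_2)=f_1(x_1)+f_2(x_2)$ on an orthogonal decomposition of $\mathbb R^d$, and $\langle x_1,y_1\rangle\ne0$.*

*In these cases (3) converges linearly, with parameters as in Theorem 4.1.*

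*Proof.* We show that $\mu$ is bounded. In case (a), the function $\bar u$ in (15) is semialgebraic, hence differentiable almost everywhere. At a point of differentiability $D_l(B)$ converges, and (16) applies.

For (b) and (c), take $\eta=1$. By (2) and (8), each small $w$ with $\|w\|=O(r)$ gives a pair $y'\in\partial f(x')$ such that

$$x'-x=\mu(r)\langle y,w\rangle x+O(r),\qquad y'-y=-\mu(r)\langle x,w\rangle y+O(r).$$

With $w=rx$, we get $x'-x=O(r)$ and $y'-y=-\mu(r)r\|x\|^2y+O(r)$. So a Lipschitz gradient of $f$ bounds $\mu$. For $f^*$, use $w=ry$.

In case (c), take $w=r(x\pm y)$. Monotonicity of $\partial f_1$ gives

$$0\le\langle x'_1-x_1,y'_1-y_1\rangle=\mp\mu(r)^2r^2\|x\|^2\|y\|^2\langle x_1,y_1\rangle+O\big((1+|\mu(r)|)r^2\big).$$

Choosing the sign that makes the leading term nonpositive bounds $\mu$. □

### 5.2 Fields of application

Parameters in (3) are as in Theorem 4.1.

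**Composite problems.** The problem $\min_u f_1(u)+f_2(Bu)$, with $f_1,f_2$ closed, proper and convex, has the form (1) with $A=A_B$. Theorem 4.1 therefore applies for almost every matrix $B$ with a nontrivial primal-dual solution.

If $f_1$ is any norm and the solution has $u\ne0$, then $\langle x_1,y_1\rangle=f_1(u)>0$. Thus, for every norm and every closed proper convex loss $f_2$, the method converges linearly for almost every $B$ admitting a primal-dual solution with $u\neq0$.

**Zero-sum games.** Let $C_1\subset\mathbb R^n$ and $C_2\subset\mathbb R^m$ be nonempty compact convex sets that do not contain the origin. Let $f_1$ be the indicator function of $C_1$ and $f_2$ the support function of $C_2$. Then $Z(B)$ is the set of saddle points of $\langle p,Bu\rangle$ on $C_1\times C_2$. It is nonempty, its points are nontrivial, and $-\langle x_1,y_1\rangle$ is the value of the game.

Choose $a$ and $b$ that are strictly positive, as linear forms, on $C_1$ and $C_2$ respectively. The value of the game with matrix $B+tba^\top$ is strictly increasing in $t$, so the value is nonzero for almost every $B$. By Proposition 5.1(c), for almost every payoff matrix the equilibrium is unique and (3) converges linearly. No regularity of $C_1$ or $C_2$ is needed.

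### 5.3 Comparison with other genericity results

The results of [13], [9], [8] perturb the problem by vectors. Linear rates for splitting methods on a given instance, such as those of [6] for conic programs, rest on regularity conditions at the solution.

For perturbations of the matrix alone, the closest work known to us is that of Anagnostides and Sandholm [1]. They obtain an error bound with polynomial constants, with high probability, for Gaussian perturbations of games on simplices. We do not estimate the constants, but we allow arbitrary convex data. Theorem 4.2 shows that, in this generality, the linear rate itself is lost. The idea that a separately convex function can be irregular along a line, studied in [10], helped to suggest the construction.

Two hypotheses of Theorem 3.2 cannot be dropped.

*The solution must be nontrivial.* For $f(x)=\|x\|^4$, the only solution is $(0,0)$ for every $A$. Started in $A\setminus\{0\}$, the exact method is the proximal point algorithm for $\|x\|^4$, whose error has order $k^{-1/2}$. On the other hand, suppose that each of $f$ and $f^*$ has either no minimizer or a single nonzero one. Then, for almost every $A$, every solution is nontrivial.

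*The operator must be more than maximal monotone.* With $\Sigma$ as in Section 4.2, the set $\{t(\xi,\xi-v):\xi\in\Sigma,\ 1\le t\le2\}$ is monotone, because

$$\langle t\xi-t'\xi',\ t(\xi-v)-t'(\xi'-v)\rangle=tt'\|\xi-\xi'\|^2.$$

If $T$ is a maximal monotone extension of this set, then for almost every $A$ problem (1) has a whole segment of nontrivial solutions. So uniqueness already fails for general maximal monotone operators.
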